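# A Short Proof of the Eigenvalue Bias Expansion for Inverse-Wishart Posteriors in Spiked Covariance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimensions, the inverse-Wishart posterior inflates the leading eigenvalues of a spiked covariance matrix. Lee, Park, Kim and Lee (2024) describe this inflation by a second-order expansion, on which both of their bias corrections rest. We give a short proof of the expansion. A Schur complement reduces the problem to the spiked block, where the bulk contributes almost a multiple of the identity. The min–max principle then finishes the argument, with no perturbation series and no eigenvector estimates. The proof gives an explicit remainder and needs no separation between the spikes. The same estimates also yield posterior contraction rates for the spiked eigenstructure.

## 1 Introduction

Principal component analysis summarizes a covariance matrix by a few dominant eigenvalues and their eigenvectors. When the dimension $p$ exceeds the sample size $n$, the many small eigenvalues together push estimates of the large ones upward. Paul (2007), Wang and Fan (2017) and Cai et al. (2020) quantified this effect for the sample covariance matrix.

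Lee et al. (2024) showed that the inverse-Wishart posterior adds a second upward bias. Their main result on this bias, Theorem 3.2, is the subject of this paper. Their proof sums a Rayleigh–Schrödinger series and then replaces the eigenvectors of the spiked block by coordinate vectors. It draws on determinant perturbation bounds, a residue formula, entrywise tail bounds, two posterior contraction theorems, and a theorem of Cai et al. (2020) on the largest non-spiked eigenvalue. Kim et al. (2025) and Kim and Lee (2026) later studied other priors. We know of no other proof of the expansion.

The ingredients of our argument have precedents. Schur complements are a classical route to quadratic eigenvalue bounds (Mathias, 1998). Our lower bound is the known comparison of a matrix with its Nyström approximation; see Arcolano and Wolfe (2011) and Nakatsukasa and Tang (2026). Paul (2007) combined a block reduction with conditional Gaussianity for sample eigenvalues. The closest work in method is Dinh et al. (2026). For sample covariance matrices with a leading block of bounded size, they show that the Schur correction is nearly a scalar multiple of that block, so that gaps inside the block are irrelevant.

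Here we treat a full-rank posterior draw with a growing number of spikes, whose sizes may have arbitrary ratios. We compare matrices in the positive semidefinite order throughout, and pass to eigenvalues only at the end. A single matrix inequality then controls both sides of the expansion.

Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. Appendices A and B contain the whole proof of the expansion. Appendix C proves the contraction rates, and Appendix D gives an example concerning the moment assumption.

## 2 Spiked Covariance Model and Inverse-Wishart Posterior

Let $X_1,\dots,X_n\in\mathbb R^p$ be independent and centered, with covariance $\Sigma_0$. Its eigenvalues are $\lambda_{0,1}\ge\dots\ge\lambda_{0,p}>0$, and the first $K<p$ are the spikes. Write $\mathbb X_n$ for the data and $S_n=n^{-1}\sum_iX_iX_i^\top$.

The law $IW_p(A,\nu)$ has density proportional to $|\Sigma|^{-\nu/2}\exp\{-\operatorname{tr}(\Sigma^{-1}A)/2\}$, where $A\succ0$ and $\nu>2p$. Under the prior $IW_p(A_n,\nu_n)$,
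$$
\Sigma\mid\mathbb X_n\sim IW_p(N\hat\Sigma,\,n+\nu_n),\qquad N=n+\nu_n-2p-2,\qquad \hat\Sigma=\frac{nS_n+A_n}{N}. \tag{1}
$$
Let $\hat\Sigma=\hat\Gamma\hat\Lambda\hat\Gamma^\top$ be a spectral decomposition, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$. Partition after the $K$th coordinate, and set
$$
\hat\Lambda=\operatorname{diag}(\hat\Lambda_1,\hat\Lambda_2),\qquad
\Omega=\hat\Gamma^\top\Sigma\hat\Gamma=\begin{pmatrix}\Omega_{11}&\Omega_{12}\\ \Omega_{21}&\Omega_{22}\end{pmatrix},\qquad
\tau=\frac{\operatorname{tr}\hat\Lambda_2}{N}.
$$

We write $\lambda_k(\cdot)$ for the $k$th largest eigenvalue, $\xi_k(\cdot)$ for a corresponding unit eigenvector, $[\,\cdot\,]_k$ for the $k$th column, and $\|\cdot\|$ for the spectral norm. The symbols $O_p$ and $o_p$ refer to the joint law of $(\mathbb X_n,\Sigma)$. An event has joint probability tending to zero exactly when its posterior probability tends to zero in probability.

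## 3 Posterior Analysis of Spiked Eigenstructure

### 3.1 Expansion of the Eigenvalue Bias

The following deterministic inequality takes the place of the perturbation series.

**Theorem 3.1.** *Let $\Omega$ be any positive definite matrix with leading $K\times K$ block $\Omega_{11}$, and let $k\le K$. Suppose that $\mu=\lambda_k(\Omega_{11})>\|\Omega_{22}\|$ and that*
$$
a\,\Omega_{11}\preceq\Omega_{12}\Omega_{21}\preceq b\,\Omega_{11}
$$
*for real numbers $a,b$. Then*
$$
a\le\lambda_k(\Omega)-\mu\le\frac{b}{1-\|\Omega_{22}\|/\mu}.
$$

Appendix A contains the proof. We apply the inequality to the posterior under two assumptions.

**Assumption 1 (Spectrum).** We have $p>n$, $K^2/n\to0$ and $\lambda_{0,K+1}=O(1)$. The target index $k\le K$ satisfies $d_k:=p/(n\lambda_{0,k})\to0$.

**Assumption 2 (Sampling model).** We have $X_i=TZ_i$, where $T$ is a deterministic $p\times q$ matrix with $TT^\top=\Sigma_0$ and $q=O(p)$. The entries $Z_{ij}$ are independent, with mean zero, variance one and fourth moments at most a constant $c_4$.

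Gaussian data satisfy Assumption 2 for every $\Sigma_0$.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and let $\Sigma$ follow (1) with $\nu_n-2p=o(n)$ and $\|A_n\|=O(1)$. Put $r_n=d_k+K/\sqrt n$. Then*
$$
\lambda_k(\Sigma)=\lambda_k(\Omega_{11})\left(1+\frac{\|[\Omega_{21}]_k\|^2}{\lambda_k(\Omega_{11})^2}+O_p(r_nd_k)\right). \tag{2}
$$
*In particular, the remainder is $o_p\{p/(n\lambda_{0,k})\}$. Also,*
$$
\lambda_k(\Sigma)=\lambda_k(\Omega_{11})+\tau+O_p(r_n\,p/n). \tag{3}
$$
*Whenever $N>2$, we have the exact formulas*
$$
\Omega_{11}\mid\mathbb X_n\sim IW_K(N\hat\Lambda_1,\ n+\nu_n-2p+2K), \tag{4}
$$
$$
\mathbb E\big(\|[\Omega_{21}]_k\|^2\mid\mathbb X_n\big)=\frac{N\hat\lambda_k\sum_{l>K}\hat\lambda_l}{(N+1)(N-2)}. \tag{5}
$$

The proof, in Appendix B, shows that Theorem 3.1 applies with $a$ and $b$ both equal to $\tau+o_p(p/n)$.

Statements (2), (4) and (5) give the three conclusions of Theorem 3.2 of Lee et al. (2024). Their version of (5) has a sign misprint, with $n-\nu_n-2p-2$ in place of $N$ in the numerator. Statement (3) is additional. It justifies replacing the random correction in (2) by $\tau$, a step they take informally when deriving their bias corrections.

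Our hypotheses are weaker than theirs. Their Assumption 1 requires $K=o(n^{1/6})$, $K^2d_K\to0$ and $d_K(\log n)^3\to0$. We do not use their bulk condition (Assumption 3), their bound on $\lambda_{0,1}/\lambda_{0,k}$ (Assumption 4), or any gap between spikes.

**Remark (the moment condition).** Lee et al. take their Assumption 2 from Assumption 7 of Cai et al. (2020). There it bounds all moments of the independent entries $Z_{ij}$ in the model $X_i=TZ_i$, with $q/p\to1$. Their Lemma H.1 applies a theorem proved in that model. We read their condition in this sense, and need only four moments.

Their printed wording bounds the moments of the coordinates of $X_i$ and omits the model. With that wording alone the expansion is false, as Appendix D shows. In any case, the data enter our proof only through Lemma B.2, whose bounds on the sample spectrum the original proof also uses.

### 3.2 Posterior Contraction

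The proof of Theorem 3.2 does not use posterior contraction, but its ingredients give contraction rates with little further work. In our notation, the post-hoc correction of Lee et al. is
$$
\lambda_l^{\rm adj}(\Sigma)=\frac{\lambda_l(S_n)-\hat c\,p/n}{\hat\lambda_l+\tau}\,\lambda_l(\Sigma),\qquad \hat c=\frac{\sum_{j>K}\lambda_j(S_n)}{p-K-pK/n}.
$$
Put $\rho_k=p\lambda_{0,K+1}/(n\lambda_{0,k})$ and $\beta_k=\max_{l\le k}\lambda_{0,l+1}/\lambda_{0,l}$. The next result also allows $p\le n$.

**Theorem 3.3.** *Let the data be Gaussian, with $\rho_K\to0$, $K^2/n\to0$, and $\lambda_{0,l}/\lambda_{0,l+1}\ge c$ for all $l\le K$ and a constant $c>1$. Suppose that $\nu_n-2p=o(n)$ and $\|A_n\|=O(\lambda_{0,K+1})$. Then, for $k\le K$,*
$$
\max_{l\le k}\left\{\left|\frac Nn\frac{\lambda_l(\Sigma)}{\lambda_{0,l}}-1\right|+\left|\frac{\lambda^{\rm adj}_l(\Sigma)}{\lambda_{0,l}}-1\right|\right\}=O_p\big(\sqrt{K/n}+\rho_k\big), \tag{6}
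$$
$$
\max_{l\le k}\big\{1-(\xi_l(\Sigma)^\top\xi_l(\Sigma_0))^2\big\}=O_p(\beta_kK/n+\rho_k). \tag{7}
$$

Appendix C contains the proof. Rate (7) is that of Theorem 3.6 of Lee et al., and (6) sharpens the rate in their Theorem 3.4, with two qualifications.

First, we bound $A_n$ relative to $\lambda_{0,K+1}$. Their condition $\|A_n\|=O(1)$ implies ours when $\lambda_{0,K+1}$ is bounded away from zero. Some link between the two scales is necessary, since the prior dominates if $\Sigma_0$ is multiplied by a sufficiently small number. Second, (6) shows that the factor $N/n$ can be dropped only when $|N/n-1|$ is within the claimed rate.

## 4 Concluding Remarks

To first order, the bulk of an inverse-Wishart draw adds the same amount $\tau$ to every eigenvalue of the spiked block. A multiple of the identity shifts eigenvalues equally whatever the eigenvectors are, which explains why no eigenvector analysis or eigengap is needed for the expansion. We have treated $K$ as given and have not revisited the results of Lee et al. on selecting it.

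## Appendix A. Proof of Theorem 3.1

Put $B=\Omega_{21}\Omega_{11}^{-1/2}$, so that $aI\preceq B^\top B\preceq bI$. The Schur complement $C=\Omega_{22}-BB^\top$ satisfies $0\preceq C\preceq\Omega_{22}$, and
$$
\Omega=FF^\top+\operatorname{diag}(0,C),\qquad F=\begin{pmatrix}\Omega_{11}^{1/2}\\ B\end{pmatrix}.
$$
Therefore
$$
\lambda:=\lambda_k(\Omega)\ge\lambda_k(FF^\top)=\lambda_k(\Omega_{11}+B^\top B)\ge\mu+\max(a,0).
$$

For the upper bound, put $\theta=1-\|\Omega_{22}\|/\mu>0$ and $D=\operatorname{diag}(I_K,\theta I)$. Since $\lambda\ge\mu$, we have $\lambda I-\operatorname{diag}(0,C)\succeq\lambda D$. Hence $x^\top FF^\top x\ge\lambda\,x^\top Dx$ on the span of the top $k$ eigenvectors of $\Omega$. The min–max principle gives
$$
\lambda\le\lambda_k(D^{-1/2}FF^\top D^{-1/2})=\lambda_k(F^\top D^{-1}F)=\lambda_k(\Omega_{11}+B^\top B/\theta)\le\mu+b/\theta.\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 3.2

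We use two standard norm bounds.

**(G)** For $m\ge r$ and $t>0$, all singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(L)** If a $q\times n$ matrix $Z$ has independent centered entries with variance one and fourth moments at most $c_4$, then $\mathbb E\|Z\|\le c_0\{\sqrt q+\sqrt n+(c_4qn)^{1/4}\}$ for a universal constant $c_0$ (Latała, 2005).

Note that $N/n\to1$. Let $\mathcal V_r$ denote the orthogonally invariant law $IW_r(NI_r,N+2r+2)$. Thus $V\sim\mathcal V_r$ means that $W=NV^{-1}$ is standard Wishart with $N+r+1$ degrees of freedom, with density proportional to $|W|^{N/2}e^{-\operatorname{tr}W/2}$.

Part (a) of the next lemma is the classical Wishart partition (Muirhead, 1982, Theorem 3.2.10). We include its proof because $N$ need not be an integer.

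**Lemma B.1.** *Let $V\sim\mathcal V_r$.*

*(a) Let $V_{11}$ be the leading $s\times s$ block, $s<r$, and let $R=V_{22}-V_{21}V_{11}^{-1}V_{12}$. Then $V_{11}\sim\mathcal V_s$, each diagonal entry of $R$ has law $N/\chi^2_{N+s+2}$, and*
$$
V_{21}=N^{-1/2}R^{1/2}GV_{11},
$$
*where $G$ is standard Gaussian and $V_{11},G,R$ are independent.*

*(b) If $r\le\lceil n/2\rceil$, then $\|V-I\|=O_p(\sqrt{r/n})$.*

*(c) If $L=\operatorname{diag}(\ell_1\ge\dots\ge\ell_r>0)$ is independent of $V$, then $\|L^{1/2}VL^{1/2}\|=O_p(\ell_1+\sum_{j>n}\ell_j)$.*

*Proof.* (a) Substitute $W_{11}=U+G^\top G$ and $W_{21}=-W_{22}^{1/2}G$. The Jacobian is $|W_{22}|^{s/2}$, so the density of $(U,G,W_{22})$ is proportional to
$$
|U|^{N/2}e^{-\operatorname{tr}U/2}\cdot e^{-\operatorname{tr}G^\top G/2}\cdot|W_{22}|^{(N+s)/2}e^{-\operatorname{tr}W_{22}/2}.
$$
Block inversion gives $V_{11}=NU^{-1}$, $R=NW_{22}^{-1}$ and $V_{21}=W_{22}^{-1/2}GV_{11}$. The case $s=1$ shows that $(W^{-1})_{jj}\sim1/\chi^2_{N+2}$. Applying this to $W_{22}$, with $N+s$ in place of $N$, gives the law of $R_{jj}$.

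(b) Degrees of freedom exceeding $r-1$ add when independent Wishart matrices are summed. We can therefore couple $W_-\preceq W\preceq W_+$, where $W_-$ and $W_+$ are standard Wishart with the integer degrees of freedom $\lfloor N\rfloor$ and $\lfloor N\rfloor+2r+2$. By (G), the eigenvalues of $W_\pm/N$ are $1+O_p(\sqrt{r/n})$, and they are bounded away from zero with probability tending to one. The same then holds for $W/N=V^{-1}$.

(c) The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Indeed, for $Y=(Y_1,Y_2,Y_3)$ we have $\|Y^\top Y\|=\|\sum_jY_jY_j^\top\|\le\sum_j\|Y_j^\top Y_j\|$.

Split the first $\min(n,r)$ indices into two groups of size at most $\lceil n/2\rceil$. By (a) and (b), the two corresponding blocks of $L^{1/2}VL^{1/2}$ have norm $O_p(\ell_1)$. The remaining block has norm at most its trace. Given $L$, that trace has mean $\sum_{j>n}\ell_j$, because $\mathbb EV_{jj}=1$. $\square$

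**Lemma B.2.** *Under the hypotheses of Theorem 3.2,*
$$
\hat\lambda_k\ge(1-o_p(1))\lambda_{0,k},\qquad \hat\lambda_{K+1}+\sum_{l>n}\hat\lambda_l=O_p(p/n).
$$
*Consequently $\tau=O_p(p/n)$.*

*Proof.* Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\Sigma_0$, in the order of the eigenvalues, and let $Z=(Z_1,\dots,Z_n)$. The vectors $w_j=T^\top u_j/\sqrt{\lambda_{0,j}}$ are orthonormal, so $\mathbb E(w_j^\top Z_i)^4\le\max(3,c_4)$. The matrix $J=(w_j^\top ZZ^\top w_l/n)_{j,l\le k}$ therefore satisfies $\mathbb E\|J-I\|_F^2=O(k^2/n)=o(1)$. Restricting $S_n$ to the span of $u_1,\dots,u_k$ gives
$$
\lambda_k(S_n)\ge(1-\|J-I\|)\lambda_{0,k}.
$$
Restricting it to the span of $u_{K+1},\dots,u_p$ and using (L) gives
$$
\lambda_{K+1}(S_n)\le\lambda_{0,K+1}\|Z\|^2/n=O_p(p/n).
$$
The two claims follow because $\lambda_l(S_n)=0$ for $l>n$ and $0\le N\hat\lambda_l-n\lambda_l(S_n)\le\|A_n\|$ for every $l$. Finally, $N\tau\le n\hat\lambda_{K+1}+\sum_{l>n}\hat\lambda_l$. $\square$

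**Proof of Theorem 3.2.** By (1), $\Omega=\hat\Lambda^{1/2}V\hat\Lambda^{1/2}$, where $V\sim\mathcal V_p$ is independent of the data.

*Exact formulas.* Lemma B.1(a) with $s=K$ gives (4). Apply it next with $s=1$, after moving coordinate $k$ to the first position. For $l\ne k$,
$$
\mathbb EV_{lk}^2=\frac1N\;\mathbb E\frac{N}{\chi^2_{N+3}}\;\mathbb E\Big(\frac N{\chi^2_{N+2}}\Big)^2=\frac{N}{(N+1)(N-2)}.
$$
Multiplying by $\hat\lambda_k\hat\lambda_l$ and summing over $l>K$ gives (5).

*The matrix inequality.* Put $\delta=K/\sqrt n$. Lemmas B.1 and B.2 give
$$
\|V_{11}-I\|=O_p(\delta),\qquad\|\Omega_{22}\|=O_p(p/n). \tag{8}
$$
With $R$ and $G$ from Lemma B.1(a) for $s=K$,
$$
\Omega_{12}\Omega_{21}=\hat\Lambda_1^{1/2}V_{11}QV_{11}\hat\Lambda_1^{1/2},\qquad Q=\frac{G^\top PG}{N},\qquad P=R^{1/2}\hat\Lambda_2R^{1/2}.
$$
We show that $Q$ is close to $\tau I$. Since $R\preceq V_{22}$, we have $\|P\|=\|\hat\Lambda_2^{1/2}R\hat\Lambda_2^{1/2}\|\le\|\Omega_{22}\|$. Each $R_{jj}$ has mean $N/(N+K)$ and variance $O(1/n)$, so
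$$
\mathbb E\big(|N^{-1}\operatorname{tr}P-\tau|\ \big|\ \mathbb X_n\big)\le\tau\,\mathbb E|R_{11}-1|=\tau\,O(\delta).
$$
In particular, $\operatorname{tr}P=O_p(p)$.

Given $P$, the matrix $G^\top PG$ has mean $(\operatorname{tr}P)I$, and each entry has variance at most $2\operatorname{tr}P^2$. Hence
$$
\mathbb E\big(\|Q-N^{-1}(\operatorname{tr}P)I\|_F^2\ \big|\ P\big)\le\frac{2K^2\|P\|\operatorname{tr}P}{N^2}=O_p(\delta^2p^2/n^2).
$$
Markov's inequality now gives $\|Q-\tau I\|=O_p(\delta p/n)$. By (8),
$$
\eta:=\|V_{11}^{1/2}QV_{11}^{1/2}-\tau I\|\le\|V_{11}\|\,\|Q-\tau I\|+\tau\|V_{11}-I\|=O_p(\delta p/n).
$$
Multiplying on the left by $\hat\Lambda_1^{1/2}V_{11}^{1/2}$ and on the right by its transpose, we obtain
$$
(\tau-\eta)\,\Omega_{11}\preceq\Omega_{12}\Omega_{21}\preceq(\tau+\eta)\,\Omega_{11}. \tag{9}
$$

*The expansions.* The matrix $\Omega_{11}$ lies between $(1\pm\|V_{11}-I\|)\hat\Lambda_1$. Thus $\mu=\lambda_k(\Omega_{11})$ and the diagonal entry $(\Omega_{11})_{kk}$ both equal $\hat\lambda_k(1+O_p(\delta))$. By Lemma B.2 and (8), $1/\mu=O_p(1/\lambda_{0,k})$ and $\|\Omega_{22}\|/\mu=O_p(d_k)=o_p(1)$.

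Theorem 3.1 therefore applies to (9) with probability tending to one, and gives
$$
\lambda_k(\Sigma)-\mu=\tau+O_p\{(\delta+d_k)p/n\}.
$$
This is (3). The $(k,k)$ entry of (9) gives
$$
\|[\Omega_{21}]_k\|^2/\mu=\tau+O_p(\delta p/n).
$$
Subtracting the last two displays and dividing by $\mu$ proves (2). $\blacksquare$

## Appendix C. Proof of Theorem 3.3

Rotate and rescale so that $\Sigma_0$ is diagonal with decreasing entries and $\lambda_{0,K+1}=1$. Then $\|A_n\|=O(1)$. In this appendix, blocks refer to these coordinates, and we put
$$
\Omega=(N/n)\Sigma,\qquad M=S_n+A_n/n,\qquad\Lambda=\operatorname{diag}(\lambda_{0,1},\dots,\lambda_{0,K}).
$$
We have $\Omega=M^{1/2}VM^{1/2}$, with $V\sim\mathcal V_p$ independent of $M$. By orthogonal invariance and Lemma B.1(a), the two diagonal blocks have the same form, with $(M_{11},\mathcal V_K)$ and $(M_{22},\mathcal V_{p-K})$ in place of $(M,\mathcal V_p)$.

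*Block estimates.* As in relative perturbation theory (see Jirak and Wahl, 2018), we work with the scaled blocks $\Delta=\Lambda^{-1/2}\Omega_{11}\Lambda^{-1/2}-I$ and $H=\Omega_{21}\Lambda^{-1/2}$. We claim that
$$
\|\Delta\|=O_p(\sqrt{K/n}),\qquad\|H\|^2=O_p(p/n),\qquad\|\Omega_{22}\|\le(c^{-1}+o_p(1))\lambda_{0,K}. \tag{10}
$$
The first bound follows from (G) and Lemma B.1(b). For the others, note that $\lambda_{0,K}\ge c$ and $p/n=o(\lambda_{0,K})$, and consider two cases.

If $p>n/2$, then (G) gives $\|M_{22}\|=O_p(p/n)$, and the eigenvalues of $M_{22}$ after the $n$th are $O(1/n)$. Lemma B.1(c) gives $\|\Omega_{22}\|=O_p(p/n)$. Positivity of $\Omega$ gives $\|H\|^2\le(1+\|\Delta\|)\|\Omega_{22}\|$.

If $p\le n/2$, put $D=\operatorname{diag}(\Lambda,I)$, which dominates both $\Sigma_0$ and $I$. By (G) and Lemma B.1(b), $\|D^{-1/2}(\Omega-\Sigma_0)D^{-1/2}\|=O_p(\sqrt{p/n})$. Reading off the blocks proves (10).

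*Eigenvalues.* We have $|\lambda_l(\Omega_{11})/\lambda_{0,l}-1|\le\|\Delta\|$. Theorem 3.1, with $a=0$ and $b=\|H\|^2/(1-\|\Delta\|)$, gives $\lambda_l(\Omega)-\lambda_l(\Omega_{11})=O_p(p/n)$ uniformly in $l\le K$. This bounds the first term of (6).

Next, $\sum_{j>K}\lambda_j(S_n)\le\operatorname{tr}(S_n)_{22}=O_p(p-K)$. Since $p/(p-K)\le K+1$ and $K^2=o(n)$, it follows that $\hat c=O_p(1)$. It also follows that $(N/n)(\hat\lambda_l+\tau)=\lambda_l(S_n)+O_p(p/n)$. By (G) and interlacing, $\lambda_l(S_n)\ge(1-o_p(1))\lambda_{0,l}$. The factor multiplying $\lambda_l(\Sigma)$ in $\lambda_l^{\rm adj}(\Sigma)$ is thus $(N/n)(1+O_p(\rho_k))$, uniformly in $l\le k$. This proves (6).

*Eigenvectors.* The following bounds hold simultaneously for $l\le k$ with probability tending to one, and the constants in $\lesssim$ depend only on $c$. Let $(x,y)$ be a unit eigenvector of $\Omega$ for $\lambda=\lambda_l(\Omega)$, and put $z=\Lambda^{1/2}x/\sqrt\lambda$. The eigenvalue equation reads
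$$
y=\sqrt\lambda\,(\lambda I-\Omega_{22})^{-1}Hz,\qquad
(\lambda\Lambda^{-1}-I)z=w:=\{\Delta+H^\top(\lambda I-\Omega_{22})^{-1}H\}z.
$$
By (6) and (10), $\|(\lambda I-\Omega_{22})^{-1}\|\lesssim1/\lambda$. Hence $\|w\|\lesssim\varepsilon\|z\|$, where
$$
\varepsilon=\|\Delta\|+\|H\|^2/\lambda_{0,k}=O_p(\sqrt{K/n}+\rho_k).
$$
For $j\ne l$, the gap condition keeps $\lambda/\lambda_{0,j}$ away from one, so $\sum_{j\ne l}z_j^2\lesssim\varepsilon^2\|z\|^2$. Since $z_l^2\le\lambda_{0,l}/\lambda\lesssim1$ and $\varepsilon=o_p(1)$, we get $\|z\|\lesssim1$. Therefore
$$
\|y\|^2\lesssim\frac{\|H\|^2}{\lambda_{0,k}},\qquad
\sum_{j\ne l}x_j^2=\sum_{j\ne l}\frac{\lambda\lambda_{0,j}}{(\lambda-\lambda_{0,j})^2}\,w_j^2\lesssim\beta_k\varepsilon^2.
$$
The two left sides add up to $1-x_l^2$, which proves (7). $\blacksquare$

## Appendix D. Moments of the Observed Coordinates Do Not Suffice

Take $K=k=1$, $p=n^2$, $A_n=I$ and $\nu_n=2p+2$, so that $N=n$. Let $X_i=g_i+\zeta_i\mathbf 1_p$, where all the $g_i$ and $\zeta_i$ are independent and $g_i\sim N_p(0,I)$. Let $\zeta_i$ take each of the values $\pm(\log n)^{5/2}$ with probability $1/(2n\log n)$, and vanish otherwise.

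Every moment of $X_{ij}$ is bounded in $n$. The population spectrum consists of $\lambda_{0,1}=1+n(\log n)^4$ and a flat bulk equal to one. Thus Assumptions 1–4 of Lee et al. hold as printed.

With probability at least $1-1/\log n$, every $\zeta_i$ vanishes, so the sample never sees the spike. By (G), $\hat\lambda_l=n(1+o_p(1))$ uniformly in $l\le n$, while $\hat\lambda_l=1/n$ for $l>n$. The identities (4) and (5) hold for any data. They give
$$
\Omega_{11}=n(1+o_p(1)),\qquad\mathbb E(\|\Omega_{21}\|^2\mid\mathbb X_n)=n^2(1+o_p(1)).
$$
By Markov's inequality, $\|\Omega_{21}\|^2\le2n^2$ with probability at least $1/2-o(1)$. On that event, the expansion would give $\lambda_1(\Sigma)\le(3+o_p(1))n$.

However, the leading $n\times n$ block of $V=\hat\Lambda^{-1/2}\Omega\hat\Lambda^{-1/2}$ is $nW^{-1}$, where $W$ is standard Wishart with $2n+1$ degrees of freedom. By Silverstein (1985), $\lambda_{\min}(W)/n\to(\sqrt2-1)^2$ in probability. Hence
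$$
\lambda_1(\Sigma)\ge\hat\lambda_n\|nW^{-1}\|=(3+2\sqrt2+o_p(1))\,n,
$$
and the expansion fails.
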